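# Reduced-bias estimation of the Conditional Tail Expectation at a nearly optimal rate for heavy tails with an analytic slowly varying part

Claude

*Autonomous unpublished manuscript*

**Abstract**

We estimate the Conditional Tail Expectation (CTE) of a Pareto-type distribution with extreme value index $\gamma\in(1/2,1)$. For a second-order parameter $\rho<0$, the reduced-bias central limit theorem of Deme, Girard and Guillou (2015) gives at best the rate $n^{-(1-z)/2+o(1)}$, where $z=(2\gamma-1)/(1-2\rho)$. We show that this exponent is optimal under their assumptions, but can be exceeded when the slowly varying part of the tail is analytic in $\log x$ on a sector and obeys a growth bound there. For a half-plane the exponent becomes $\arccos(z)/\pi$, and $\rho=0$ is allowed. Our estimator uses consistent pilot estimates from a separate block of data. It is asymptotically normal and centered, simultaneously over a range of levels approaching one. Its rate is optimal for every opening of the sector, up to a factor $n^\delta$ with $\delta>0$ arbitrarily small.

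**Keywords:** Bias correction, conditional tail expectation, heavy-tailed distribution, Blaschke product, optimal rate.

## 1 Introduction

Capital requirements in insurance and finance are computed from risk measures. Let $X$ be a loss with distribution function $F$ and quantile function $Q(s)=\inf\{x:F(x)\ge s\}$. The Value-at-Risk $Q(\alpha)$ ignores the size of the losses that exceed it. The Conditional Tail Expectation
$$\mathbb C_\alpha[X]=\frac1{1-\alpha}\int_\alpha^1Q(s)\,ds,\qquad \alpha\in(0,1),$$
takes them into account, and equals $\mathbb E(X\mid X>Q(\alpha))$ when $F$ is continuous. Given independent copies $X_1,\dots,X_n$ of $X$, with empirical distribution and quantile functions $F_n$ and $Q_n$, its empirical version is
$$\widehat{\mathbb C}_{n,\alpha}[X]=\frac1{1-\alpha}\int_\alpha^1Q_n(s)\,ds.\tag{1}$$
Brazauskas *et al.* (2008) proved that (1) is asymptotically normal when the variance is finite. Throughout this paper the variance is infinite, since we assume that
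$$\overline F(x):=1-F(x)=x^{-1/\gamma}\ell_F(x),\qquad \gamma\in(1/2,1),\tag{2}$$
with $\ell_F$ slowly varying.

Following the work of Peng (2001) on the mean, Necir *et al.* (2010) restored normality by replacing the $k$ largest observations with a fitted Pareto tail. Deme *et al.* (2015, Theorem 2 and Corollary 2) then removed the asymptotic bias. They assume the condition $(\mathcal R_{\mathbb U})$ below on $\mathbb U(t)=Q(1-1/t)$, with $\rho<0$, a consistent estimator of $\rho$, and $\sqrt kA(n/k)=O(1)$. Their error, divided by $\sqrt k\,\mathbb U(n/k)/n$, has a centered normal limit. The largest admissible $k$ gives an error of order $n^{-\nu_0(\gamma,-\rho)+o(1)}$, where
$$\nu_0(\gamma,b)=\frac12\Big(1-\frac{2\gamma-1}{1+2b}\Big).\tag{3}$$

Brahimi *et al.* (2013), for the mean, and Laidi *et al.* (2020), for the CTE, allow a larger $k$ under a third-order condition. They require $\sqrt k$ times the first neglected term to vanish. If that term is regularly varying with index $-b$, their exponent is again at most $\nu_0(\gamma,b)$. These corrections all require $\rho<0$. When $\rho=0$, as for the log-gamma distribution, the constraint $\sqrt kA(n/k)=O(1)$ forces $k=n^{o(1)}$ and leaves the exponent $1-\gamma$, which (1) already has.

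Our aim is to pass the barrier (3) and to find how far one can go. We correct a whole continuum of bias terms at once. If $\ell_F(e^y)$ is analytic in a sector of half-angle $\theta>0$, with the bounds of condition $(\mathcal A_{\theta,b})$ below, we obtain a centered, studentized central limit theorem with any exponent between $1-\gamma$ and an explicit $\nu_\theta(\gamma,b)>\nu_0(\gamma,b)$. For log-gamma losses with $\gamma=0.9$, for example, the limiting exponent rises from $0.1$ to $0.205$. We also prove that no estimator can exceed $\nu_\theta$ over the whole class. The case $\theta=0$ of this lower bound shows that some assumption beyond $(\mathcal R_{\mathbb U})$ is needed to improve on (3).

Several tools come from other fields. Harmonic measure classically governs the stability of analytic continuation, and Brown and Grabovsky (2024) found an arcsine exponent for the deterministic extrapolation of completely monotone functions. Discretizing a Green potential by a Blaschke product is a device of rational approximation (see Ganelius, 1976). Our lower bound uses the link between moduli of continuity and estimation (Donoho and Liu, 1991), combined with duality and complex analysis as in Polyanskiy and Wu (2019).

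Section 2 states the results, Section 3 applies them to classical models, and Section 4 contains the proofs.

## 2 Main results

We first recall the usual second-order condition, allowing $\rho=0$, in which case its right-hand side is $\log x$.

**Condition $(\mathcal R_{\mathbb U})$.** *For some $\rho\le0$ and some function $A$, ultimately of constant sign and tending to zero,*
$$\lim_{t\to\infty}\frac{\log\mathbb U(tx)-\log\mathbb U(t)-\gamma\log x}{A(t)}=\frac{x^\rho-1}{\rho},\qquad x>0.$$

Our own condition is indexed by $\theta\in[0,\pi/2]$ and $b\ge0$.

**Condition $(\mathcal A_{\theta,b})$.** *There are $y_0\ge0$, exponents $0=\beta_0<\dots<\beta_J$ and real numbers $c_0,\dots,c_J$ such that*
$$\ell_F(e^y)=\sum_{j=0}^Jc_je^{-\beta_jy/\gamma}+V(y)+R(y),\qquad y\ge y_0,\tag{4}$$
*where $V$ and $R$ are measurable and $V(y)=O(e^{-Ny})$ for every $N$. Let $\Sigma=\{y_0+re^{i\phi}:r\ge0,\ |\phi|\le\theta\}$. If $\theta>0$, $R$ extends continuously to $\Sigma$ and holomorphically to its interior. In all cases, for every $\eta>0$,*
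$$|R(y)|\le M_\eta\exp\big(-(b/\gamma)\operatorname{Re}y+\eta|y|\big),\qquad y\in\Sigma.\tag{5}$$

The condition weakens as $\theta$ or $b$ decreases. For $\theta=0$ it involves no smoothness, and we shall see that $(\mathcal R_{\mathbb U})$ with $\rho<0$ implies $(\mathcal A_{0,-\rho})$.

Put $q=2\theta/\pi$ and, with the principal power,
$$Z_\theta(w)=\frac{\int_0^w\cos^q(\pi s/2)\,ds}{\int_0^1\cos^q(\pi s/2)\,ds},\qquad 0\le\operatorname{Re}w\le1.$$
Let $\omega_\theta$ be the inverse of $Z_\theta:[0,1]\to[0,1]$. Our exponent is
$$\nu=\nu_\theta(\gamma,b)=\frac12\Big(1-\omega_\theta\Big(\frac{2\gamma-1}{1+2b}\Big)\Big).$$
For $\theta=0$ this is (3). For $\theta>0$, $Z_\theta$ is strictly concave on $[0,1]$, so that $\nu_\theta>\nu_0\ge1-\gamma$. Since $Z_{\pi/2}(w)=\sin(\pi w/2)$,
$$\nu_{\pi/2}(\gamma,b)=\frac1\pi\arccos\frac{2\gamma-1}{1+2b}.$$

After defining the estimator, we give its expansion in Theorem 1 and its asymptotic normality in Corollary 1. Theorem 2 is the lower bound.

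### 2.1 Reduced-bias method with Blaschke products

By *consistent pilots* we mean statistics $\widehat\gamma\in(1/2,1)$, $\widehat b\ge0$ and $\widehat\beta_j\ge0$, with $\widehat\beta_0=0$, which are independent of $X_1,\dots,X_n$ and converge in probability to $\gamma$, $b$ and $\beta_j$. No rate is required, so they can be computed from $o(n)$ observations set aside beforehand. The Hill estimator, truncated to stay in $(1/2,1)$, is suitable under (2) alone (Mason, 1982). If $J=0$ and $b$ is specified, for instance $b=0$, no other pilot is needed. For estimators of $\rho$, see Deme *et al.* (2013).

For $\operatorname{Re}\zeta>0$, let $B_\zeta(z)=(\zeta-z)/(\bar\zeta+z)$. Set $\tau=\frac12\log n$, $\zeta(t)=Z_\theta(1+it)$ and
$$\Pi_\tau(z)=\prod_{|j|\le\tau^2}B_{\zeta(2\pi j/\tau)}(z)\quad\text{if }\theta>0,\qquad \Pi_\tau(z)=e^{-\tau z}\quad\text{if }\theta=0.$$
For $\theta=\pi/2$, the zeros are simply $\cosh(\pi^2j/\tau)$. Given $\delta>0$, define
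$$\Xi(z)=e^{-z}\prod_{j=0}^JB_{1+2\widehat\beta_j}(z),\qquad m=\Big\lceil\frac{\delta\log n}{|\log\Xi(2\widehat\gamma-1)|}\Big\rceil,\qquad\Theta_n(z)=\Xi(z)^m\,\Pi_\tau\Big(\frac z{1+2\widehat b}\Big),$$
and
$$H_n(p)=\frac{\Theta_n(2\widehat\gamma p-1)}{\Theta_n(2\widehat\gamma-1)\,p^2(p-1)},\qquad G_n(x)=\frac1{2\pi i}\int_{\operatorname{Re}p=2}x^pH_n(p)\,dp\quad(x>0),$$
with $G_n(x)=0$ for $x\le0$. The estimator is
$$\widetilde{\mathbb C}^{\theta,\delta}_{n,\alpha}[X]=\widehat{\mathbb C}_{n,\alpha}[X]-\frac1{n(1-\alpha)}\sum_{i=1}^nG_n(X_i).\tag{6}$$

The function $G_n$ is real, because the non-real zeros come in conjugate pairs. Moreover, $H_n(p)$ is $e^{-y_np}$, with $y_n\ge m$, times a rational function of order $O(|p|^{-3})$. It has residue $1$ at $p=1$, and its other poles have $\operatorname{Re}p\le0$. Hence $G_n$ vanishes for $x\le e^{y_n}$ and is a finite sum of residues beyond. Consequently
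$$\psi_n(x):=x_+-G_n(x)$$
equals $x_+$ up to $e^{y_n}$ and then grows at most like a power of $\log x$. Thus $G_n$ acts as a control variate: it cancels the heavy tail, while its mean turns out to be negligible.

### 2.2 Asymptotic results for the estimator

Moments of $\psi_n(X)$ and $G_n(X)$ are taken conditionally on the pilots. Let $\sigma_n^2=\operatorname{Var}\psi_n(X)$, and let $\widehat\sigma_n^2$ be the empirical variance of the $\psi_n(X_i)$. Fix $\alpha_0\in(0,1)$ and put
$$\kappa=\frac{1-2\nu}{2\gamma-1}>0,\qquad\mathcal I_n=[\alpha_0,1-n^{-\kappa}].$$

**Theorem 1.** *Suppose that (2) and $(\mathcal A_{\theta,b})$ hold and that the pilots are consistent. For every $\delta>0$, we have $\sigma_n/\sqrt n=n^{-\nu+\delta+o_{\mathbb P}(1)}$ and*
$$\sup_{\alpha\in\mathcal I_n}\Big|\frac{\sqrt n(1-\alpha)}{\sigma_n}\Big(\widetilde{\mathbb C}^{\theta,\delta}_{n,\alpha}[X]-\mathbb C_\alpha[X]\Big)-\mathbb W_n\Big|=o_{\mathbb P}(1),$$
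*where*
$$\mathbb W_n=\frac1{\sigma_n\sqrt n}\sum_{i=1}^n\big(\psi_n(X_i)-\mathbb E\psi_n(X)\big).$$

The leading term does not depend on $\alpha$. Its normality therefore gives a confidence band with the same critical value as a pointwise interval.

**Corollary 1.** *In the setting of Theorem 1, let $0<\delta<\nu-(1-\gamma)$. For every $\alpha\in(0,1)$,*
$$\frac{\sqrt n(1-\alpha)}{\widehat\sigma_n}\Big(\widetilde{\mathbb C}^{\theta,\delta}_{n,\alpha}[X]-\mathbb C_\alpha[X]\Big)\xrightarrow{\mathcal D}\mathcal N(0,1),\qquad\frac{\widehat\sigma_n}{\sqrt n}=n^{-\nu+\delta+o_{\mathbb P}(1)}.$$
*Moreover, for every $u>0$,*
$$\mathbb P\Big(\big|\widetilde{\mathbb C}^{\theta,\delta}_{n,\alpha}[X]-\mathbb C_\alpha[X]\big|\le\frac{u\,\widehat\sigma_n}{\sqrt n(1-\alpha)}\ \text{ for all }\alpha\in\mathcal I_n\Big)\to\mathbb P\big(|\mathcal N(0,1)|\le u\big).$$

The range of $\delta$ is nonempty unless $\theta=b=0$. The next statement places these results in the framework of Deme *et al.* (2015).

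**Corollary 2.** *Suppose that (2) and $(\mathcal R_{\mathbb U})$ hold. Take $J=0$ and consistent pilots of $\gamma$ and $b=-\rho$.*

*(i) If $\rho<0$, Theorem 1 and Corollary 1 apply with $\theta=0$.*

*(ii) If $\rho\le0$ and $\ell_F(e^y)$ extends holomorphically to some right half-plane, where it is $O(e^{\eta|y|})$ for every $\eta>0$, they apply with $\theta=\pi/2$, that is, with*
$$\nu=\frac1\pi\arccos\frac{2\gamma-1}{1-2\rho}.$$

In case (i) we gain uniformity in the level, but recover the exponent of Deme *et al.* (2015) only up to $\delta$. In case (ii), as for any $\theta>0$, a small $\delta$ beats (3) by a power of $n$. If only the rate matters, the angle need not be known.

**Corollary 3.** *Fix $\alpha\in(0,1)$ and $\delta>0$. There is an estimator $\mathbb C^*_{n,\alpha}$, built from the sample and the pilots without using $\theta$, such that $\mathbb C^*_{n,\alpha}-\mathbb C_\alpha[X]=O_{\mathbb P}(n^{-\nu_\theta(\gamma,b)+4\delta})$ for every $\theta$ for which the assumptions of Theorem 1 hold.*

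### 2.3 Optimality of the exponent

**Theorem 2.** *Fix $\gamma\in(1/2,1)$, $b\ge0$, $\theta\in[0,\pi/2]$, $\alpha\in(0,1)$ and $\varepsilon>0$. Let $T_n=T_n(X_1,\dots,X_n)$ be any estimators, possibly depending on these values. There is a continuous $F$ satisfying (2), $(\mathcal R_{\mathbb U})$ with $\rho=-b$, and $(\mathcal A_{\theta,b})$ with $J=0$, such that*
$$\limsup_{n\to\infty}\mathbb P\big(|T_n-\mathbb C_\alpha[X]|\ge n^{-\nu_\theta(\gamma,b)-\varepsilon}\big)\ge\frac12.$$

This $F$ does not depend on $n$, so the bound applies to limit theorems for a fixed distribution, such as Theorem 1. The optimal exponent under $(\mathcal A_{\theta,b})$ is therefore exactly $\nu_\theta(\gamma,b)$. Taking $\theta=0$ shows that the exponent of Deme *et al.* (2015) cannot be improved under their assumptions alone.

## 3 Behavior on classical models

### 3.1 Examples

*Log-gamma distribution.* If $\log X$ is gamma distributed with shape $r\neq1$ and scale $\gamma$, then $\rho=0$ and $\ell_F(e^y)$ is proportional to $\int_0^\infty(y+s)^{r-1}e^{-s/\gamma}ds$. This function is holomorphic with polynomial growth on $\operatorname{Re}y\ge1$. Hence $(\mathcal A_{\pi/2,0})$ holds, and only $\gamma$ needs a pilot.

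*Pareto mixtures.* Let $\overline F(x)=\int x^{-(1+s)/\gamma}\mu(ds)$ for $x\ge1$, where $\mu$ is any probability measure on $[0,\infty)$ whose support contains $0$. Then $(\mathcal A_{\pi/2,0})$ holds, and so does $(\mathcal A_{\pi/2,b})$ if $\mu((0,b))=0$. An additional lognormal or Weibull component is absorbed by $V$.

*Burr distribution.* If $\overline F(x)=(1+x^{-\rho/\gamma})^{1/\rho}$, then $\ell_F(e^y)=(1+e^{\rho y/\gamma})^{1/\rho}$. The binomial series gives $(\mathcal A_{\pi/2,b})$ with $\beta_j=-j\rho$ and $b=-(J+1)\rho$, for every $J$. The choices $J=0$ and $J=1$ correspond to the second-order and third-order settings of Section 1.

### 3.2 Comparison of the exponents

Each entry below is $\nu_0(\gamma,b)\to\nu_{\pi/2}(\gamma,b)$.

| | $b=0$ | $b=1/4$ | $b=1$ |
|---|---|---|---|
| $\gamma=2/3$ | $0.333\to0.392$ | $0.389\to0.429$ | $0.444\to0.465$ |
| $\gamma=0.9$ | $0.100\to0.205$ | $0.233\to0.321$ | $0.367\to0.414$ |

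As $\gamma\to1$, $\nu_{\pi/2}(\gamma,0)\sim(2/\pi)\sqrt{1-\gamma}$, whereas $\nu_0(\gamma,0)=1-\gamma$. These comparisons are asymptotic, and we make no claim about moderate sample sizes.

## 4 Proofs

Every subsequence has a further subsequence along which the pilots converge almost surely. By independence and dominated convergence, we may therefore treat them as deterministic convergent sequences. Write
$$a=1/\gamma,\qquad z_0=2\gamma-1,\qquad v=1+2b,$$
with hats for their pilot versions, and set
$$\lambda=\tfrac12-\nu+\delta,\qquad\chi=2\lambda/z_0>\kappa.$$
Note that $m\sim d\log n$ for some $d>0$. The letters $c$ and $C$ denote positive constants independent of $n$.

Let $K_\theta=\{re^{i\phi}:r\ge0,\ |\phi|\le\pi/2-\theta\}$, $E=1+K_\theta$ and $\Omega=\{\operatorname{Re}z>0\}\setminus E$. The first lemma identifies $\omega_\theta$ as a harmonic measure and compares it with $\Pi_\tau$.

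**Lemma 1.** *The function $\omega_\theta$ extends to a continuous function $\omega:\{\operatorname{Re}z\ge0\}\to[0,1]$ which is harmonic in $\Omega$, equal to $0$ on the imaginary axis and equal to $1$ on $E$. Moreover:*

*(i) $\log|\Pi_\tau(z)|\le-\tau\omega(z)+o(\tau)$, uniformly on compact subsets of $\{\operatorname{Re}z>0\}$;*

*(ii) if $\operatorname{Re}z=r\in(0,1)$, then $\log|\Pi_\tau(z)|\ge-\tau\omega(r)-6\log\frac{1+r}{1-r}$.*

**Proof of Lemma 1.** For $\theta=0$, take $\omega(z)=\min(\operatorname{Re}z,1)$. Now let $\theta>0$ and write $Z=Z_\theta$. On the strip $0<\operatorname{Re}w<1$, the function $\cos(\pi w/2)$ has positive real part, hence so has $Z'$, and $Z$ is injective. It is continuous on the closed strip, tends to infinity with $|\operatorname{Im}w|$, and maps the imaginary axis onto itself. The points
$$\zeta(\pm t)=1+Z'(0)\,e^{\pm i(\pi/2-\theta)}\int_0^t\sinh^q(\pi s/2)\,ds,\qquad t\ge0,$$
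run through $\partial E$. Thus $Z$ is the Schwarz–Christoffel map of the strip onto $\Omega$, and $\omega=\operatorname{Re}Z^{-1}$ has the required extension.

This extension is superharmonic in the half-plane. For a smooth $f$ with compact support there, conformal invariance of the Dirichlet integral gives
$$-\int\omega\,\Delta f=\int_\Omega\nabla\omega\cdot\nabla f=\int_{\mathbb R}\int_0^1\partial_u(f\circ Z)(u+it)\,du\,dt=\int_{\mathbb R}f(\zeta(t))\,dt.$$
By the Riesz decomposition (see Ransford, 1995), a nonnegative superharmonic function is the Green potential of its Riesz measure plus its greatest harmonic minorant. Here the minorant is bounded and vanishes on the imaginary axis, so it is zero. With $g(z,\zeta)=-\log|B_\zeta(z)|\ge0$, we obtain
$$\omega(z)=\frac1{2\pi}\int_{\mathbb R}g(z,\zeta(t))\,dt.\tag{7}$$

(i) The continuous functions $\omega^M(z)=\frac1{2\pi}\int_{-M}^M\min\{g(z,\zeta(t)),M\}\,dt$ increase to $\omega$, locally uniformly by Dini's theorem. For fixed $M$, the quantity $-\tau^{-1}\log|\Pi_\tau(z)|$ is bounded below by a Riemann sum which converges locally uniformly to $\omega^M(z)$. This proves (i).

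(ii) Since $\operatorname{Re}\zeta(t)\ge1$, we have $g(z,\zeta(t))\le g_r:=\log\frac{1+r}{1-r}$. On each of the half-lines $t\ge0$ and $t\le0$, $e^{2g}$ is a ratio of two quadratic polynomials in $|\zeta(t)-1|$, so it has at most three monotone pieces. The total variation of $t\mapsto g(z,\zeta(t))$ is thus at most $6g_r$. By (7),
$$-\log|\Pi_\tau(z)|\le\sum_{j\in\mathbb Z}g\big(z,\zeta(2\pi j/\tau)\big)\le\tau\omega(z)+6g_r.$$
It remains to show that $\omega(z)\le\omega(r)$. Concavity of $\log\cos$ gives $\operatorname{Re}(\xi^q)\ge(\operatorname{Re}\xi)^q$ when $\operatorname{Re}\xi>0$. Hence $\operatorname{Re}Z'(s+it)\ge Z'(s)$ for $0<s<1$. Integrating in $s$ gives $\operatorname{Re}Z(u+it)\ge Z(u)$, which is the desired inequality. ∎

On the line $\operatorname{Re}z=\widehat z_0$ we have $|\Xi(z)|\ge\Xi(\widehat z_0)$. Lemma 1 and the definition of $m$ therefore yield
$$\Theta_n(\widehat z_0)=n^{-\lambda+o(1)},\qquad\inf_{\operatorname{Re}z=\widehat z_0}|\Theta_n(z)|\ge n^{-\lambda+o(1)}.\tag{8}$$
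We shall also use that $|\Theta_n|\le1$ on the right half-plane, that $|\Theta_n|=1$ on the imaginary axis, and that $|\Theta_n(-\bar z)|=1/|\Theta_n(z)|$.

The next lemma controls the moments of $\psi_n(X)$. It does not require a density.

**Lemma 2.** *Under (2), $\mathbb E\psi_n(X)^2=n^{2\lambda+o(1)}$. If $s\ge2$ and $s(a-1)<a$, then*
$$\mathbb E|\psi_n(X)|^s\le n^{s\lambda+(s/2-1)\chi+o(1)}.\tag{9}$$

**Proof of Lemma 2.** Moving the line of integration across the pole at $1$ gives, for $0<r<1$,
$$\psi_n(e^y)=-\frac1{2\pi i}\int_{\operatorname{Re}p=r}e^{py}H_n(p)\,dp,\qquad y\in\mathbb R.$$
Put $\varphi_n(y)=\Theta_n(\widehat z_0)e^{-\widehat ay/2}\psi_n(e^y)$. The choice $r=\widehat a/2$ shows that the Fourier transform of $\varphi_n$ has modulus $|p|^{-2}|p-1|^{-1}$, where $p=\widehat a/2+it$. By Plancherel's formula and Fourier inversion,
$$\|\varphi_n\|_2^2\ge c,\qquad\|\varphi_n'\|_2^2\le C,\qquad\|\varphi_n\|_\infty\le C.\tag{10}$$
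The choice $r=\widehat a-1$ corresponds to $\operatorname{Re}(2\widehat\gamma p-1)=-\widehat z_0$. By (8), it gives
$$|\varphi_n(y)|\le n^{\lambda+o(1)}e^{-(1-\widehat a/2)y},\tag{11}$$
uniformly in $y$.

*Upper bound.* By (8), (10) and (11),
$$|\psi_n(x)|\le n^{\lambda+o(1)}\min\big(x^{\widehat a/2},\,n^\lambda x^{\widehat a-1}\big),\qquad x>0.$$
Let $x^*=n^{\gamma\chi}$. For every $\eta>0$, we have $\overline F(x)\le C_\eta x^{-a+\eta}$ on $[1,\infty)$. Integration by parts then gives
$$\mathbb E\big[X^{s\widehat a/2};\,0<X\le x^*\big]\le n^{(s/2-1)\chi+o(1)},$$
$$n^{s\lambda}\,\mathbb E\big[X^{s(\widehat a-1)};\,X>x^*\big]\le n^{s\lambda+\chi(s(1-\gamma)-1)+o(1)}.$$
The two exponents agree because $\lambda=\chi(\gamma-1/2)$. This proves (9), including the case $s=2$, since $a<2$.

*Lower bound.* With the constants of (10), fix $h>0$ such that $2h^2C\le c/4$, and let $I_l=(lh,(l+1)h]$. The Cauchy–Schwarz inequality gives
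$$\int_{I_l}\varphi_n^2\le2h\inf_{I_l}\varphi_n^2+2h^2\int_{I_l}(\varphi_n')^2.\tag{12}$$
By regular variation, there are $y_1\ge 0$ and $c_h>0$ such that $\mathbb P(e^{lh}<X\le e^{(l+1)h})\ge c_h\overline F(e^{lh})$ whenever $lh\ge y_1$.

Let $\mathcal L_n$ be the set of $l$ with $I_l\subset[y_1,2\log x^*]$. The integral of $\varphi_n^2$ outside these intervals tends to zero. On the right this follows from (11). On the left it follows from (8) and the identity $\varphi_n(y)=\Theta_n(\widehat z_0)e^{(1-\widehat a/2)y}$, valid for $y\le y_n$. Summing (12), we get $\sum_{l\in\mathcal L_n}\inf_{I_l}\varphi_n^2\ge c/(4h)$ for large $n$.

Finally, $e^{\widehat alh}\overline F(e^{lh})=n^{o(1)}$ uniformly over $\mathcal L_n$. Hence
$$\mathbb E\psi_n(X)^2\ge\frac{c_h}{\Theta_n(\widehat z_0)^2}\sum_{l\in\mathcal L_n}e^{\widehat alh}\,\overline F(e^{lh})\inf_{I_l}\varphi_n^2\ge n^{2\lambda+o(1)}.\qquad∎$$

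The last lemma bounds the bias.

**Lemma 3.** *Under the assumptions of Theorem 1, $|\mathbb EG_n(X)|\le n^{\lambda-1/2-d/4+o(1)}$.*

**Proof of Lemma 3.** Fix $r\in(1,a)$ and let
$$D_n(y):=\frac d{dy}G_n(e^y)=\frac1{2\pi i}\int_{\operatorname{Re}p=r}e^{py}\,pH_n(p)\,dp.$$
This function vanishes for $y\le y_n$ and satisfies $|D_n(y)|\le n^{\lambda+o(1)}e^{ry}$. Its Laplace transform is $pH_n(p)$ for $\operatorname{Re}p>1$. For large $n$ we have $y_n>y_0$, and
$$\mathbb EG_n(X)=\int_{y_0}^\infty D_n(y)e^{-ay}\ell_F(e^y)\,dy=T_{n,1}+T_{n,2}+T_{n,3},$$
where the three terms correspond, in order, to those of (4).

*Term $T_{n,1}$.* With $p_j=a(1+\beta_j)$, we have $T_{n,1}=\sum_jc_jp_jH_n(p_j)$. Since $2\widehat\gamma p_j-1\to1+2\beta_j$, one factor of $\Xi(2\widehat\gamma p_j-1)$ tends to zero. It is raised to the power $m\sim d\log n$, so $T_{n,1}=O(n^{-N})$ for every $N$.

*Term $T_{n,2}$.* Since $y_n\ge m$, we have $|T_{n,2}|\le n^{\lambda+o(1)}\int_m^\infty|V(y)|\,dy$. This is also $O(n^{-N})$ for every $N$.

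*Term $T_{n,3}$.* By Fubini's theorem,
$$T_{n,3}=\frac1{2\pi i}\int_{\operatorname{Re}p=r}pH_n(p)L(p)\,dp,\qquad L(p)=\int_{y_0}^\infty e^{(p-a)y}R(y)\,dy.$$
We continue $L$ by the classical rotation of the path of integration (see Boas, 1954). Let $p_b=a(1+b)$ and $|\phi|\le\theta$. By (5), the integral along the ray $y_0+e^{i\phi}[0,\infty)$ is holomorphic in the half-plane $\operatorname{Re}((p-p_b)e^{i\phi})<0$. By Cauchy's theorem these integrals agree on overlaps, so they continue $L$ to the complement of $p_b+K_\theta$.

If $\operatorname{dist}(p,p_b+K_\theta)\ge\eta$, some such $\phi$ satisfies $\operatorname{Re}((p-p_b)e^{i\phi})\le-\eta$. Applying (5) with $\eta/2$ then gives
$$|L(p)|\le C_\eta e^{y_0\operatorname{Re}p}.$$
Take $\eta<\min(a-r,1/8)$ and $\Gamma=\{p:\operatorname{dist}(p,p_b+K_\theta)=\eta\}$. For fixed large $n$, the integrand is holomorphic and $O(|p|^{-2})$ between the line $\operatorname{Re}p=r$ and $\Gamma$, because $y_n>y_0$. We may therefore integrate along $\Gamma$, which gives
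$$|T_{n,3}|\le n^{\lambda+o(1)}\sup_{p\in\Gamma}e^{y_0\operatorname{Re}p}\,|\Theta_n(2\widehat\gamma p-1)|.\tag{13}$$

For $p\in\Gamma$, put $z=2\widehat\gamma p-1$. Uniformly on $\Gamma$, $\operatorname{dist}(z/\widehat v,E)\le2\eta+o(1)$. For large $n$ we thus have $\operatorname{Re}z\ge1/2$ and $\operatorname{Re}p\le3\operatorname{Re}z$, so that
$$e^{y_0\operatorname{Re}p}|\Theta_n(z)|\le e^{-(3m/4)\operatorname{Re}z}\,|\Pi_\tau(z/\widehat v)|.\tag{14}$$
If $\operatorname{Re}z\ge1+1/d$, this is at most $n^{-3(1+d)/4+o(1)}$.

On the remaining part of $\Gamma$, we claim that $|\Pi_\tau(z/\widehat v)|\le n^{-1/2+d/8+o(1)}$, provided $\eta$ was fixed small enough. For $\theta=0$, this follows from $\operatorname{Re}z/\widehat v\ge1-2\eta-o(1)$. For $\theta>0$, the points $z/\widehat v$ lie in a compact subset of the open half-plane which does not depend on $\eta$ or $n$. The claim then follows from Lemma 1(i), since $\omega$ is continuous and equals $1$ on $E$.

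As $e^{-3m/8}=n^{-3d/8+o(1)}$, the right-hand side of (14) is at most $n^{-1/2-d/4+o(1)}$ on all of $\Gamma$. Substitution in (13) completes the proof. ∎

**Proof of Theorem 1.** We have $\mathbb E\psi_n(X)=\mathbb EX_+-\mathbb EG_n(X)$ and $\lambda>0$. Lemmas 2 and 3 thus give $\sigma_n=n^{\lambda+o(1)}$, which is the first assertion. By (6),
$$(1-\alpha)\Big(\widetilde{\mathbb C}^{\theta,\delta}_{n,\alpha}[X]-\mathbb C_\alpha[X]\Big)=\frac{\sigma_n}{\sqrt n}\mathbb W_n-\mathbb EG_n(X)+S_n(\alpha),$$
where
$$S_n(\alpha)=(1-\alpha)\big(\widehat{\mathbb C}_{n,\alpha}[X]-\mathbb C_\alpha[X]\big)-\int_0^\infty(F-F_n)(x)\,dx.$$
Lemma 3 shows that $\mathbb EG_n(X)=o(\sigma_n/\sqrt n)$.

To bound $S_n$, we use the formula of Rockafellar and Uryasev (2002):
$$(1-\alpha)\mathbb C_\alpha[X]=\min_u\Big\{(1-\alpha)u+\int_u^\infty\overline F(x)\,dx\Big\},$$
with the minimum attained at $Q(\alpha)$. Applied to both $F$ and $F_n$, it shows that $(1-\alpha)(\widehat{\mathbb C}_{n,\alpha}[X]-\mathbb C_\alpha[X])$ lies between $\int_{Q_n(\alpha)}^\infty(F-F_n)$ and $\int_{Q(\alpha)}^\infty(F-F_n)$.

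Choose $x_0<\min(0,Q(\alpha_0))$ and $\kappa'\in(\kappa,\chi)$, and put $x_n=n^{\gamma\kappa'}$. Then $F(x_0)<\alpha_0$ and $\overline F(x_n)=o(n^{-\kappa})$. By the law of large numbers and Markov's inequality, with probability tending to one, $Q(\alpha)$ and $Q_n(\alpha)$ belong to $[x_0,x_n]$ for all $\alpha\in\mathcal I_n$. On this event, $\sup_{\mathcal I_n}|S_n|\le\int_{x_0}^{x_n}|F_n-F|$. The expectation of this integral is at most
$$n^{-1/2}\int_{x_0}^{x_n}\overline F(x)^{1/2}dx=n^{-1/2+\kappa'z_0/2+o(1)}.$$
Since $\kappa'z_0/2<\lambda$, this is $o(\sigma_n/\sqrt n)$. ∎

**Proof of Corollary 1.** The restriction on $\delta$ is equivalent to $\chi<1$. Choose $s\in(2,3]$ with $s(a-1)<a$, and let $Y_{n,i}=(\psi_n(X_i)-\mathbb E\psi_n(X))/\sigma_n$. By (9),
$$n^{1-s/2}\,\mathbb E|Y_{n,1}|^s\le n^{(s/2-1)(\chi-1)+o(1)}\to0.$$
Lyapunov's theorem gives $\mathbb W_n\xrightarrow{\mathcal D}\mathcal N(0,1)$.

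For independent centered variables and $1\le r\le2$, von Bahr and Esseen (1965) proved that $\mathbb E|\sum\xi_i|^r\le2\sum\mathbb E|\xi_i|^r$. Taking $\xi_i=Y_{n,i}^2-1$ and $r=s/2$ shows that $n^{-1}\sum Y_{n,i}^2\to1$ in probability. Hence
$$\widehat\sigma_n^2/\sigma_n^2=n^{-1}\sum_iY_{n,i}^2-\mathbb W_n^2/n\xrightarrow{\mathbb P}1.$$
All the assertions now follow from Theorem 1. ∎

**Proof of Corollary 2.** (i) When $\rho<0$, $(\mathcal R_{\mathbb U})$ implies that $\log\mathbb U(t)-\gamma\log t$ converges to a finite limit with error $O(|A(t)|)$, and that $|A|$ is regularly varying with index $\rho$ (de Haan and Ferreira, 2006, Theorems B.2.1 and B.2.2). Since $\overline F(x)\le1/t$ is equivalent to $\mathbb U(t)\le x$, inversion gives $\ell_F(x)=c_0+O(x^{\rho/\gamma+\eta})$ for every $\eta>0$. This is $(\mathcal A_{0,-\rho})$ with $R(y)=\ell_F(e^y)-c_0$.

(ii) If $\rho=0$, take $c_0=0$ and $R(y)=\ell_F(e^y)$. If $\rho<0$, keep $R$ from (i), take $y_0$ large, and fix $0<b'<-\rho$ and $\eta>0$. The function $R(y)\exp(b'y/\gamma+i\eta y)$ has at most exponential growth in the quadrant $\{\operatorname{Re}y\ge y_0,\ \operatorname{Im}y\ge0\}$ and is bounded on its two sides. By the Phragmén–Lindelöf principle it is bounded in the quadrant. The lower quadrant is symmetric, so
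$$|R(y)|\le C\exp\big(-(b'/\gamma)\operatorname{Re}y+\eta|\operatorname{Im}y|\big).$$
As $b'$ and $\eta$ are arbitrary, (5) holds with $b=-\rho$. ∎

**Proof of Corollary 3.** We use the method of Lepski (1990), in the form of intersecting intervals (Goldenshluger and Nemirovski, 1997). The map $(\theta,x)\mapsto\omega_\theta(x)$ is continuous on $[0,\pi/2]\times[0,1]$. Hence there is a grid $0=\theta_0<\dots<\theta_M=\pi/2$, depending only on $\delta$, such that $\nu_\theta(\gamma,b)$ varies by at most $\delta$ on each cell, for all $\gamma$ and $b$.

Let $\mathcal J_i$ be the closed interval with center $\widetilde{\mathbb C}^{\theta_i,\delta}_{n,\alpha}[X]$ and half-length $n^{-\nu_{\theta_i}(\widehat\gamma,\widehat b)+2\delta}$. Define $\mathbb C^*_{n,\alpha}$ as the midpoint of the last nonempty intersection $\mathcal J_0\cap\dots\cap\mathcal J_i$.

Let $i^*$ be the largest index with $\theta_{i^*}\le\theta$. Since $\mathbb E\mathbb W_n^2=1$, Theorem 1 shows that $\mathcal J_0,\dots,\mathcal J_{i^*}$ all contain $\mathbb C_\alpha[X]$ with probability tending to one. In that case $\mathbb C^*_{n,\alpha}$ also belongs to $\mathcal J_{i^*}$, whose length is at most $n^{-\nu_\theta+3\delta+o_{\mathbb P}(1)}$. ∎

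**Proof of Theorem 2.** For small $\eta>0$, put
$$a'=a+\eta,\qquad p_-=a'/2+\eta<1,\qquad p_+=a(1+b)+\eta,\qquad w=\omega_\theta\Big(\frac{1-p_-}{p_+-p_-}\Big).$$
As $\eta\to0$, $(1-w)/2\to\nu$. Fix $\eta$ such that $(1-w)/2<\nu+\varepsilon$.

*Step 1: a perturbation for each sample size.* Let $\|\cdot\|$ be the norm of $L^2((0,\infty),e^{a'y}dy)$, and let $\Lambda(u)=\int_0^\infty e^yu(y)\,dy$. For $\operatorname{Re}p>a'/2$, define
$$u_p(y)=e^{-py}(1-e^{-y})/p.$$
Then $|u_p'(y)|\le4e^{-y\operatorname{Re}p}$ for $y\ge0$. The map $p\mapsto u_p'$ is holomorphic with values in this $L^2$ space, and is bounded on $\operatorname{Re}p\ge p_-$. Also, $\Lambda(u_p)=1/(p^2(p-1))$ when $\operatorname{Re}p>1$.

For a finitely supported complex measure $\mu$ on $E'=p_++K_\theta$, with total variation $|\mu|$, let $u_\mu=\int u_p\,\mu(dp)$. Define
$$\Delta_n=\sup_{\mu\ne0}\frac{|\Lambda(u_\mu)|}{|\mu|+\sqrt n\|u_\mu'\|}\in(0,\infty).$$
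Apply the Hahn–Banach theorem in the space of pairs $(\mu,f)$ with norm $|\mu|+\sqrt n\|f\|$. It provides a linear functional $\mathcal T$ on $L^2$, of norm at most $\sqrt n\Delta_n$, such that $|\Lambda(u_p)-\mathcal T(u_p')|\le\Delta_n$ for all $p\in E'$. The holomorphic function
$$\Phi(p)=p^{-3}\big(1-p^2(p-1)\mathcal T(u_p')\big)$$
therefore satisfies $\Phi(1)=1$, $|\Phi|\le\Delta_n$ on $E'$, and $|\Phi|\le C(1+\sqrt n\Delta_n)$ on $\operatorname{Re}p\ge p_-$.

The map $p\mapsto(p-p_-)/(p_+-p_-)$ sends $\{\operatorname{Re}p>p_-\}\setminus E'$ onto $\Omega$. We compare $\log|\Phi|$ with the harmonic function of Lemma 1, using the maximum principle for subharmonic functions bounded above. This is the two-constants theorem (see Ransford, 1995), and it gives
$$1\le\Delta_n^w\big(C(1+\sqrt n\Delta_n)\big)^{1-w}.$$
For large $n$ this excludes $\sqrt n\Delta_n\le1$, and hence yields $\Delta_n\ge cn^{-(1-w)/2}$.

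Choose $\mu$ with $|\mu|+\sqrt n\|u_\mu'\|=1$ such that $\Lambda(u_\mu)$ is real and at least $\Delta_n/2$. The entire function $f_n(y)=\frac12\big(u_\mu(y)+\overline{u_\mu(\bar y)}\big)$ is real on $\mathbb R$, vanishes at $0$, and satisfies
$$\Lambda(f_n)\ge cn^{-(1-w)/2},\qquad\|f_n'\|\le n^{-1/2},\tag{15}$$
$$|f_n(y)|\le2e^{-p_+\operatorname{Re}y}\quad(|\arg y|\le\theta),\qquad|f_n'(y)|\le4e^{-p_+y}\quad(y\ge0).\tag{16}$$

*Step 2: a family of distributions.* Let $\pi_0=(1-\alpha)/2$ and
$$S(y)=\tfrac12\pi_0e^{-ay}(1+e^{-aby})\quad\text{if }b>0,\qquad S(y)=\frac{\pi_0e^{-ay}}{1+y}\quad\text{if }b=0.$$
For $\xi\in\{0,1\}^{\mathbb N}$, put
$$S_\xi=S+\varepsilon_0\sum_{i\ge1}\xi_i\,i^{-2}f_{2^i}.$$
We have $-S'(y)\ge ce^{-a'y}$ and $p_+\ge a'$. By (16), we can thus fix $\varepsilon_0>0$ such that $-S_\xi'\ge-S'/2$ on $[0,\infty)$ for all $\xi$. Let $F_\xi$ have density $1-\pi_0$ on $(0,1)$ and survival function $S_\xi(\log x)$ on $[1,\infty)$. It is continuous, and (16) shows that it satisfies (2) and $(\mathcal A_{\theta,b})$ with $J=0$.

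Again by (16), $-S_\xi'(y)/S_\xi(y)-a$ is equivalent to $abe^{-aby}$ if $b>0$, and to $1/y$ if $b=0$. Hence $A(t):=t\mathbb U'(t)/\mathbb U(t)-\gamma$ is ultimately negative, tends to zero, and has a regularly varying modulus with index $-b$. The identity
$$\log\mathbb U(tx)-\log\mathbb U(t)-\gamma\log x=\int_1^xA(ts)\,\frac{ds}s$$
gives $(\mathcal R_{\mathbb U})$ with $\rho=-b$.

*Step 3: selection of one distribution.* We randomize $\xi$, as is usual for individual lower bounds (see Antos and Lugosi, 1998). Let $n=2^i$, and let $\xi$ and $\xi'$ differ only in coordinate $i$. By (15), the $\chi^2$-divergence between $F_\xi$ and $F_{\xi'}$ is at most $Ci^{-4}/n$. The total variation distance between the laws of the two $n$-samples therefore tends to zero, uniformly in $\xi$.

The two distributions agree on $(0,1)$, which contains their $\alpha$-quantile. Their CTEs thus differ by $\varepsilon_0i^{-2}\Lambda(f_n)/(1-\alpha)$, which exceeds $2n^{-\nu-\varepsilon}$ for large $i$.

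Let $P_i(\xi)$ be the probability under $F_\xi$ that $|T_n-\mathbb C_\alpha[X]|\ge n^{-\nu-\varepsilon}$. It follows that $P_i(\xi)+P_i(\xi')\ge1-o(1)$, uniformly in $\xi$. Give $\xi$ independent fair coordinates. By Fatou's lemma,
$$\int\limsup_iP_i(\xi)\,d\xi\ge\limsup_i\int P_i(\xi)\,d\xi\ge\frac12.$$
Hence $\limsup_iP_i(\xi)\ge1/2$ for some $\xi$, and $F=F_\xi$ has the required properties. ∎
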